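# THE EVALUATION COMPLEXITY OF CONVEX COST CLOSURE ON NESTED GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hochbaum and Queyranne minimize a separable convex function of $n$ integer variables of range $U$, under ranking constraints, in the time of one minimum cut plus $O(n\log U)$. We show that this result depends on all variables sharing one grid. Let each variable be a multiple of one of $k\ge2$ step sizes, each dividing the next. Let $n_i$ variables have the $i$th step, and put $P=\prod_i(n_i+1)$. If more than two thirds of the variables have the smallest step and $U\ge P^2$, then deterministic algorithms need $\Omega(P\log U)$ function evaluations, even on a tree with integer costs of magnitude at most $U^4$. For such costs and ranges, $O(P\log U)$ evaluations suffice on every graph. The worst case for fixed $k$ and large $U$ is therefore $\Theta(n^k\log U)$. When $k$ is unrestricted, linear costs still require only one minimum cut, whereas convex quadratic costs are NP-hard on trees.

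**Key words.** closure problem, isotonic regression, mixed-integer convex optimization, oracle complexity, lower bounds

**AMS subject classifications.** 90C11, 90C25, 90C27, 68Q17

## 1. Introduction

Quantities that must obey a ranking order are not always measured in the same increments. Some may be continuous and others integer, or some may come in single units and others in lots. We ask how much this adds to the difficulty of minimizing a convex cost.

Let $G=(V,A)$ be a directed graph with $n$ nodes and $m$ arcs. Node $j$ has a convex function $f_j$, a positive integer *step* $d_j$, and bounds $\ell_j<u_j$ that are multiples of $d_j$. The *nested grid closure* problem is

$$
\begin{array}{lll}
\text{(NGC)}\quad \text{Min} & F(x)=\sum_{j\in V} f_j(x_j) & \\
\text{subject to} & x_i\ge x_j & (i,j)\in A,\\
& \ell_j\le x_j\le u_j,\quad x_j\in d_j\mathbb Z & j\in V.
\end{array}
$$

The distinct steps are $D_1<\dots<D_k$, and each divides the next. If $n_i$ variables have step $D_i$, we call $(n_1,\dots,n_k)$ the *profile*. We write

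$$U=\max_j(u_j-\ell_j),\qquad P=\prod_{i=1}^k(n_i+1).$$

Instances are assumed feasible, with $U\geq 2$, and $z^*$ denotes the optimal value.

The case $k=1$ is the convex cost closure problem, which Hochbaum and Queyranne [9] solve in time $O(mn\log(n^2/m)+n\log U)$. The first term pays for the problem with linear costs, and the second for minimizing $n$ convex functions separately. They obtain a bound of the same form when all variables are continuous. They also obtain $O(n\log U)$ on trees and a strongly polynomial bound for quadratic costs.

Both subproblems remain easy on nested grids. Separate minimization is unaffected, and linear costs need a single minimum cut (Theorem 7.3). One might therefore expect the results of [9] to extend to NGC. We prove that they do not, and we determine the loss.

Our main result is a lower bound of $\Omega(P\log U)$ evaluations for deterministic algorithms. It holds for every profile with $k\ge2$ and $n_1>2n/3$, and for every $U\ge P^2$. The hard instances are trees with integer costs of magnitude at most $U^4$. Already with two grids, this excludes every deterministic run time of the form $T(n,m)+O(n\log U)$, whatever the function $T$. With power-of-two steps and $n\ge3\log_2U$, even a randomized algorithm may have to read a constant fraction of all the function values.

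The product $P$ is the correct quantity. On every graph, $O(P\log(nUM))$ evaluations suffice when the costs are integers of magnitude at most $M$. For arbitrary real costs we prove the weaker bound $O(nP\log U)$. Finally, the construction behind the lower bound shows that NGC is NP-hard on trees with explicitly given convex quadratic costs, when $k$ is part of the input.

As in [9], the graph, steps, and bounds are known, and an oracle returns one value $f_j(t)$ per call. The *evaluation complexity* is the worst case number of calls needed to find an optimal solution. Other computation is not counted, so our upper bounds on evaluations are not run time bounds. Costs are called *integer* if they take integer values at grid points. A *tree* is a directed graph whose underlying undirected graph is a tree.

Section 2 reviews applications and earlier work. Section 3 shows how coarse variables cancel the convexity of a cost function, and section 4 derives the lower bound. Section 5 proves that $O(P)$ function values certify optimality, and section 6 turns this into an algorithm. Section 7 treats mixed-integer problems, power-of-two steps, and linear and quadratic costs. Section 8 lists what remains open.

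## 2. Related applications and literature

In the *selection of contingent projects*, discussed in [9], the level of a project cannot exceed the levels of the projects on which it relies. If some projects are undertaken by the unit, some by the case, and some by the pallet, the model becomes NGC. In *order restricted estimation*, two grids arise when some parameters are counts and the others are real numbers computed to a fixed precision.

Picard [14] reduced the minimum closure problem, in which a linear function of binary variables is minimized subject to implications, to a minimum cut. After each $x_j$ is divided by $d_j$, the constraints of NGC are monotone inequalities in two variables. The pseudopolynomial method of Hochbaum and Naor [8] therefore applies, but it reads all the function values. Integer feasibility of general monotone systems is NP-complete by a result of Lagarias [12]. That source of hardness is absent here, since NGC with linear costs is polynomial. Conforti et al. [6] give extended formulations for mixed-integer sets with difference constraints.

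Hochbaum and Shanthikumar [10] solve separable convex integer programs with a number of evaluations that depends on the largest subdeterminant. For NGC this parameter can be $D_k/D_1$ or more. Our bounds depend on the steps only through the profile. Brand et al. [3] showed that separable convex objectives can be much harder than linear ones for block structured mixed-integer programs. Section 7 gives such a separation using ranking constraints alone.

For continuous decomposable problems, Dong et al. [7] obtain a nearly linear number of subgradient calls. For general mixed-integer convex minimization, Basu et al. [2] prove a lower bound exponential in the number of integer variables. Their bound concerns objectives that need not be separable, and it does not carry over to NGC: with two grids, our upper bound is linear in the number of coarse variables. We know of no earlier lower bound for NGC beyond the $\Omega(n\log U)$ needed for separate minimization.

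Several ideas in the proofs have precedents. Running an independent adversary for each of many integer assignments is the method of [2]. Resisting oracles go back to Nemirovski and Yudin [13], and they were applied to sums of functions in high dimension by Agarwal and Bottou [1]. The expansion of a parabola in tent functions is classical, and Yarotsky [16] used its binary form to approximate squaring by small networks. Lemma 5.1 is a form of the threshold theorem of [9], and Lemma 5.2 uses the monotone selection argument of Topkis [15]. Our algorithm minimizes a lower model, as in Kelley's method [11], and refines upper and lower approximations, as in the sandwich method [4].

## 3. Canceling convexity with tents

For integers $d>0$ and $0\le b\le d$, define the periodic *tent*

$$T_{d,b}(t)=\min\{(d-b)\tau,\ b(d-\tau)\},\qquad \tau=t \bmod d .$$

It vanishes at the multiples of $d$ and peaks at $\tau=b$. Two additional variables with linear costs suffice to charge a tent to a variable $t$.

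**LEMMA 3.1.** *Let $d$ divide $U$, and let $t\in[0,U]$. Then $T_{d,b}(t)$ is the minimum of*

$$(d-b)(y-z)+b(y-t)$$

*over $y,z\in[0,U]$ with $y\ge t$, $y\ge z$, and $z\in d\mathbb Z$. For integer $t$ the minimum is attained with integer $y$.*

*Proof.* The best choice of $y$ is $\max\{t,z\}$. The cost is then $(d-b)(t-z)$ if $z\le t$, and $b(z-t)$ if $z\ge t$. In each case the best $z$ is the nearest multiple of $d$ on that side. ∎

We refer to this operation as *attaching* the tent to $t$. The variable $y$ receives step 1, the variable $z$ receives step $d$, and the cost may be multiplied by any nonnegative weight. A path of two edges is added at $t$, so a tree remains a tree.

Let $Q_d$ be the function that interpolates $t^2$ linearly between consecutive multiples of $d$. Thus $Q_d(t)=t^2+\tau(d-\tau)$.

**LEMMA 3.2.** *If $d=re$ for positive integers $r$ and $e$, then*

$$Q_d-Q_e=\frac2r\sum_{s=1}^{r-1}T_{d,se}.$$

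*Proof.* Both sides are linear between consecutive multiples of $e$, so it suffices to compare them where $\tau=ae$ with $a$ an integer. There the left side is $e^2a(r-a)$. The sum on the right is

$$e^2\Big[(r-a)\sum_{s=1}^{a}s+a\sum_{s=a+1}^{r-1}(r-s)\Big]=\frac r2\,e^2a(r-a).\qquad∎$$

These identities telescope along a sequence of nested steps. The number of variables used is a sum over the steps, while the number of concave breakpoints created is essentially a product.

## 4. The lower bound theorem

**THEOREM 4.1.** *Let $(n_1,\dots,n_k)$ be a profile with $k\ge2$ and $n_1>2n/3$, and let $p\ge0$ be an integer. Put $N=\prod_{i=2}^k(n_i+1)$ and $U=2\cdot5^pN$. There is a tree, with nested steps of this profile and all bounds $[0,U]$, for which the following hold over integer convex costs of magnitude at most $2nU^3$.*

(i) *Every deterministic algorithm needs at least $(p+1)P/24$ evaluations in the worst case.*

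(ii) *Every randomized algorithm with success probability at least $2/3$ needs at least $P/18$ evaluations in the worst case.*

The proof occupies the rest of this section.

### 4.1. The instance

Put $L_1=2\cdot5^p$ and $L_i=(n_i+1)L_{i-1}$ for $i\ge2$, so that $L_k=U$. The steps are $1,L_2,\dots,L_k$.

Let $h$ be the largest even number not exceeding $n_1-(n-n_1)$. The hypothesis gives $n_1-(n-n_1)\ge(n_1+1)/2\ge2$, and hence

$$h\ge(n_1+1)/3. \tag{4.1}$$

Take variables $t=x_1,x_2,\dots,x_h$ of step 1, with constraints $x_j\ge t$ for $j\ge2$. For $i=2,\dots,k$ and $s=1,\dots,n_i$, attach to $t$ the tent $T_{L_i,\,sL_{i-1}}$ with weight $2h/(n_i+1)$. If one variable of step 1 is left over, join it to $t$ by an arc and give it zero cost. The graph is a tree with the prescribed profile. By Lemma 3.2 the tents sum to

$$h\,(Q_U(t)-Q_{L_1}(t))=h\,(Ut-Q_{L_1}(t)).$$

Give $t$ the further cost $h(25^p-Ut)$. All the costs introduced so far are affine and may be disclosed to the algorithm.

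In addition, each $x_j$, $1\le j\le h$, has a hidden cost $g_j$. It will be convex on $\mathbb R$, integer at the integers, and equal to the square function outside $(0,U)$. We call such a function *admissible*. On $[0,U]$ an admissible function is nondecreasing, with values in $[0,U^2]$. Hence, for given $t$, it is best to take $x_j=t$. The least cost of a solution with a given value of $t$ is therefore

$$\Phi(t)=\sum_{j=1}^h g_j(t)-h\,(Q_{L_1}(t)-25^p). \tag{4.2}$$

The multiples of $L_1$ divide $[0,U]$ into $N$ *cells*, and $\Phi$ is convex on each cell. If every $g_j$ is the square function, then $\Phi(t)=h(t-\mu)^2$ on the cell with midpoint $\mu$. In that case all $N$ cells tie for the optimum.

We next bound the costs. The coefficients of the tent variables have magnitude at most $hU$. The tents contribute $-h\sum_{i\ge2}(L_i-L_{i-1})$ to the coefficient of $t$. Every $f_j$ therefore has magnitude at most $4nU^2$ on $[0,U]$. Multiplying all costs by $N\le U/2$ makes them integer and of magnitude at most $2nU^3$. We omit this common factor below.

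### 4.2. The adversary

The adversary maintains admissible functions $g_1,\dots,g_h$ that agree with all its previous answers. In each cell it also maintains an open *active interval* $I=(\mu-w,\mu+w)$, with $\mu$ an integer and $w$ a power of 5, such that

(a) each $g_j(t)-t^2$ is affine on $I$;

(b) $\Phi(t)=h(t-\mu)^2$ on $I$.

Since $\Phi$ is convex on the cell, (b) implies $\Phi\ge0$ on the whole cell. Initially $g_j(t)=t^2$, and the active intervals are the interiors of the cells.

**LEMMA 4.2.** *Let $w=5c$ with $c\ge1$, and let $I'$ be either $(\mu,\mu+2c)$ or $(\mu-2c,\mu)$. Any prescribed $h/2$ of the functions can be changed, inside $I$ only, so that they remain admissible and* (a) *and* (b) *hold for $I'$ and its midpoint.*

*Proof.* By symmetry, let $I'=(\mu,\mu+2c)$. Write $s=t-\mu$, and define the convex functions

$$
\alpha(s)=\begin{cases}10c|s|-25c^2,&|s|\le5c,\\ s^2,&|s|\ge5c,\end{cases}
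\qquad
\beta(s)=\begin{cases}2c^2-4cs,&s\le0,\\ s^2-4cs+2c^2,&0\le s\le2c,\\ -2c^2,&s\ge2c.\end{cases}
$$

Let $\varphi=\max\{\alpha,\beta\}$. For $|s|\ge5c$ we have $\beta(s)\le2c^2+4c|s|<s^2$. Thus $\varphi(s)-s^2$ vanishes outside $(-w,w)$ and has derivative zero at $\pm w$. On $[0,2c]$ we have $\alpha\le-5c^2<\beta$, so $\varphi=\beta$ there.

Add $\varphi(s)-s^2$ to each prescribed function. By (a), the result is convex on $I$. Its values outside $I$ are unchanged, as are its one-sided derivatives at the ends of $I$. It is therefore convex on $\mathbb R$, and it is integer at the integers.

On $I'$ the added term equals $2c^2-4cs$. This proves (a). It also proves (b), because on $I'$ the new value of $\Phi$ is

$$hs^2+\frac h2\,(2c^2-4cs)=h(s-c)^2.\qquad∎$$

The adversary answers each query with the current function. After answering, it counts the queries to $g_1,\dots,g_h$, old and new, whose arguments lie in each active interval. When the count for an interval $I$ reaches $h/2$, a *phase* of that cell ends.

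If $w=1$, the cell is declared *settled* and is never changed again. Otherwise, one of the two disjoint intervals in Lemma 4.2 contains at most $h/4$ queries, and the adversary makes it the new active interval. It applies the lemma to $h/2$ functions that have never been queried in $I$. Such functions exist because $I$ contains only $h/2$ queries. All previous answers remain valid.

### 4.3. Counting the evaluations

Each phase starts with at most $h/4$ queries in the active interval and ends with $h/2$. Settling a cell takes $p+1$ phases, and hence at least $(p+1)h/4$ queries in its interior.

Suppose that an algorithm stops after fewer than $(N-1)(p+1)h/4$ queries. At least two cells are then unsettled. Choose one whose interior does not contain the value of $t$ in the output. Some $g_j$ has never been queried in the active interval of that cell. Subtract from this function the term

$$\big(\max\{0,\,1-|t-\mu|\}\big)^2. \tag{4.3}$$

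On $[\mu-1,\mu+1]$ this replaces a parabola by the maximum of its two end tangents. The function remains admissible and consistent with all the answers. Now $\Phi(\mu)=-1$, whereas the output costs at least 0. The algorithm is therefore wrong on this instance. By (4.1) and $N\ge2$,

$$(N-1)(p+1)h/4\ \ge\ (p+1)P/24,$$

which proves (i).

For (ii), start with every $g_j$ equal to the square function. Choose an index $j$ and a cell midpoint $\mu$ uniformly at random, and subtract (4.3) from $g_j$. Every optimal solution then has $t=\mu$.

Fix the random bits of an algorithm that makes at most $q$ queries, and consider its run on the unmodified functions. Each query is affected by at most one of the $hN$ modifications. If none of its queries is affected, the algorithm gives the same output on the modified instance, and that output is correct for at most one $\mu$. The success probability is thus at most $q/(hN)+1/N$. For this to reach $2/3$ we need $q\ge hN/6\ge P/18$. ∎

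## 5. The certificate theorem

A matching upper bound requires that no graph create substantially more competing regions than the tree of section 4. The coarse variables can have exponentially many assignments. We show that only a few of them matter to any one function.

Extend each $f_j$ to $[\ell_j,u_j]$ by linear interpolation between grid points. A *secant* of $f_j$ is an affine function that agrees with $f_j$ on the segment between two consecutive grid points. Every secant lies below $f_j$. The *relaxation* of NGC is obtained by dropping the conditions $x_j\in d_j\mathbb Z$.

In the next two lemmas the costs may be any piecewise linear convex functions, provided that the function whose secants are taken is linear between its grid points. The bounds may also be tightened to other grid points, possibly equal ones, while the functions keep their original domains. We write $\wedge$ and $\vee$ for the componentwise minimum and maximum. The feasible set is closed under both.

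**LEMMA 5.1.** *Let $D$ be the largest step, and let $\bar x$ be optimal for the relaxation. Put $a_j=D\lfloor\bar x_j/D\rfloor$ and $b_j=D\lceil\bar x_j/D\rceil$. Then NGC has an optimal solution with $a\le x\le b$.*

*Proof.* Let $x$ be optimal. The vector $b$ satisfies the ranking constraints and the lower bounds, and its entries lie on every grid. Hence $x\wedge b$ is feasible. Put $v=x-(x\wedge b)$.

If an arc $(i,j)$ has $\bar x_i=\bar x_j$, then $b_i=b_j$ and so $v_i\ge v_j$. If $v_j>0$, then $\bar x_j\le b_j<x_j\le u_j$. It follows that $\bar x+\epsilon v$ is feasible for the relaxation for small $\epsilon>0$. With $f_j^+$ denoting the right derivative, convexity and the optimality of $\bar x$ give

$$F(x)-F(x\wedge b)\ \ge\sum_{j:\,v_j>0}v_jf_j^+(\bar x_j)\ \ge\ 0 .$$

Thus $x\wedge b$ is optimal. By the symmetric argument, so is $(x\wedge b)\vee a$. ∎

Let $N_j$ be the product of $n_i+1$ over all $i$ with $D_i>d_j$. The sum of these numbers telescopes:

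$$\sum_{j\in V}N_j=\sum_{i=1}^k n_i\prod_{i'>i}(n_{i'}+1)=P-1. \tag{5.1}$$

**LEMMA 5.2.** *For each $j$ there is a nonempty set $S$ of at most $4N_j-2$ secants of $f_j$ such that replacing $f_j$ by their maximum leaves the optimal value unchanged.*

*Proof.* The replacement cannot increase any cost. In particular, if a set of secants preserves the optimal value, then so does every larger set. We use induction on the number of distinct steps larger than $d_j$.

Take $D,\bar x,a,b$ as in Lemma 5.1, and let $X$ be the set of feasible solutions with $a\le x\le b$. First put into $S$ the one or two secants whose segments contain $\bar x_j$. Whatever secants are added later, their maximum agrees with $f_j$ near $\bar x_j$. Hence $\bar x$ remains locally optimal for the relaxation, and by convexity it remains optimal. By Lemma 5.1, applied to the new costs, it suffices to make the new cost at least $z^*$ on $X$.

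If $d_j=D$, then $x_j\in\{a_j,b_j\}$ on $X$. The secants already chosen reproduce $f_j$ at these points, and $|S|\le2=4N_j-2$.

Now let $d_j<D$. For each value $t$ that $x_j$ takes on $X$, minimize $R(x)=\sum_{i\ne j}f_i(x_i)$ over $\{x\in X:x_j=t\}$. Separability gives

$$R(x)+R(x')=R(x\wedge x')+R(x\vee x'). \tag{5.2}$$

Consequently there is a least minimizer $x(t)$. For $t<t'$, the vectors $x(t)\wedge x(t')$ and $x(t)\vee x(t')$ have $j$th entries $t$ and $t'$. By (5.2), both are minimizers for these respective values. It follows that $x(t)\le x(t')$.

Let $\nu\ge1$ be the number of variables of step $D$. Each takes at most two values on $X$ and is nondecreasing along $x(t)$. Thus at most $\nu+1$ assignments to these variables occur among the vectors $x(t)$.

For each such assignment, fix the variables of step $D$, delete them, and tighten the bounds of their neighbors accordingly. The new bounds are grid points because every step divides $D$. The residual instance is feasible, and its optimal value plus the cost of the deleted variables is at least $z^*$. By induction, at most $4N_j/(\nu+1)-2$ secants of $f_j$ preserve its optimal value. Add them to $S$. In total,

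$$|S|\le2+4N_j-2(\nu+1)\le4N_j-2 .$$

Finally, let $x\in X$ and $t=x_j$. The new cost of $x$ is at least the new cost of $x(t)$, since $R$ has not changed. The vector $x(t)$ belongs to one of the residual instances, so its new cost is at least $z^*$. ∎

**THEOREM 5.3.** *Every instance of NGC has nonempty sets $S_j$ of secants of $f_j$, with $\sum_j|S_j|\le4P$, such that the functions $\lambda_j=\max_{\sigma\in S_j}\sigma$ satisfy*

$$\sum_{j\in V}\lambda_j(x_j)\ge z^*\qquad\text{for every feasible }x .$$

*Proof.* Apply Lemma 5.2 to the variables one after another, each time to the instance produced by the earlier replacements. The optimal value never changes, and (5.1) bounds the number of secants. ∎

## 6. The algorithm

The secants in Theorem 5.3 depend on the unknown functions. For integer costs we show that not knowing them loses only a logarithmic factor.

### 6.1. Blocks and approximations

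Measure each variable from its lower bound, in units of its own step. Let $W$ be the least power of two with $W\ge U$. Extend each $f_j$ along its last secant to $[0,W]$, at a cost of two evaluations. The feasible solutions are unchanged.

A *block* is an interval obtained from $[0,W]$ by repeated bisection, of length at least 1. For each $j$ we keep a partition of $[0,W]$ into blocks. For each block $[a,b]$ in the partition we know $f_j$ at $a$, $a+1$, $b-1$, and $b$. A bisection therefore costs at most three evaluations.

On $[a,b]$, let $\overline f_j$ be the chord of $f_j$ from $a$ to $b$. Let $\underline f_j$ be the maximum of the secants on $[a,a+1]$ and $[b-1,b]$. Then $\underline f_j\le f_j\le\overline f_j$, with equality at the ends of blocks.

### 6.2. Integer costs

Bisecting a block of every function in every iteration could waste a factor of $n$. Instead, blocks accumulate credit in proportion to their share of the current error.

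PROCEDURE CREDIT BISECTION.

**Step 0:** Give each function the single block $[0,W]$, with credit 0.

**Step 1:** Find a feasible $\hat x$ minimizing $\sum_j\underline f_j(x_j)$. Put $\eta_j=\overline f_j(\hat x_j)-\underline f_j(\hat x_j)$ and $\eta=\sum_j\eta_j$. If $\eta<1$, output $\hat x$ and stop.

**Step 2:** For each $j$ with $\eta_j>0$, add $\theta\eta_j$ to the credit of the block of $f_j$ that has $\hat x_j$ in its interior. Here $\theta$ is the largest number for which no credit exceeds 1.

**Step 3:** Bisect every block whose credit is 1, give the halves credit 0, and return to Step 1.

Each iteration that does not stop bisects a block, so the procedure terminates. The output satisfies $F(\hat x)\le z^*+\eta<z^*+1$, and it is therefore optimal for integer costs.

Suppose that the original costs have magnitude at most $M\geq 1$. For a secant $\sigma$ of $f_j$, define

$$H=f_j-\sigma+1/n .$$

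This function is convex and takes values in $[1/n,\,7MW]$. It attains its minimum at the left end $\rho$ of the segment of $\sigma$. Call a block $[a,b]$ *steep for* $\sigma$ if $a<\rho<b$, or if one of $H(a)$ and $H(b)$ is at least $5/4$ times the other.

**LEMMA 6.1.** *Among the blocks of all lengths, only $O(\log(nMW))$ are steep for a given secant.*

*Proof.* For each length, at most one block has $\rho$ in its interior, and one ends at $W$. By symmetry it remains to count the steep blocks with $\rho\le a$ and $b<W$. Such a block, of length $w$, has $b+w\le W$ and $H(b)\ge\frac54H(a)$.

Let the block charge $1/w$ to each integer $x$ with $b\le x<b+w$. For such an $x$, put $\delta=H(x+1)-H(x)$. Convexity gives

$$\delta\ge\frac{H(b)-H(a)}w\ge\frac{H(b)}{5w},\qquad H(x+1)\le H(b)+w\delta\le6w\delta .$$

Therefore

$$\frac1w\le\frac{6\delta}{H(x+1)}\le6\ln\frac{H(x+1)}{H(x)} .$$

A point $x$ is charged by at most one block of each length, and the lengths are powers of two. Its total charge is thus at most $12\ln(H(x+1)/H(x))$. Each block distributes one unit of charge. Summing over $\rho\le x<W$ bounds the number of these blocks by $12\ln(7nMW)$. ∎

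**THEOREM 6.2.** *For integer costs of magnitude at most $M$, Procedure credit bisection solves NGC on any graph with $O(P\log(nUM))$ evaluations.*

*Proof.* Fix sets $S_j$ and functions $\lambda_j$ as in Theorem 5.3. We show that, in every iteration, at least half of the new credit goes to blocks that are steep for a secant in the corresponding set $S_j$.

Put $\gamma_j=f_j(\hat x_j)-\lambda_j(\hat x_j)+1/n>0$. In Step 2 we have $\eta\ge1$, $F(\hat x)\le z^*+\eta$, and $\sum_j\lambda_j(\hat x_j)\ge z^*$. Hence

$$\sum_j\gamma_j\le\eta+1\le2\eta .$$

The indices with $\gamma_j>4\eta_j$ consequently receive at most half of the new credit.

Consider an index with $\gamma_j\le4\eta_j$, and let $[a,b]$ be its credited block. Choose $\sigma\in S_j$ attaining $\lambda_j(\hat x_j)$, so that $H(\hat x_j)=\gamma_j$. If $a<\rho<b$, the block is steep by definition.

Suppose that $\rho\le a$. Then $H$ is nondecreasing on the block. After $\sigma$ is subtracted and $1/n$ is added, the chord is at most $H(b)$ on the block, and the secant on $[a,a+1]$ is at least $H(a)$. Thus $\eta_j\le H(b)-H(a)$, and

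$$H(a)\le\gamma_j\le4\eta_j\le4\,(H(b)-H(a)).$$

The block is again steep. The case $\rho\ge b$ is symmetric.

No block ever receives more than one unit of credit. By Lemma 6.1 and $\sum_j|S_j|\le4P$, the total credit issued is $O(P\log(nMW))$. Each bisection consumes one unit and costs at most three evaluations. Initialization costs $O(n)$ evaluations, and $n<P$. ∎

**COROLLARY 6.3.** *Let $k\ge2$, $n_1>2n/3$, and $U\ge P^2$. Consider the instances with this profile, range at most $U$, and integer costs of magnitude at most $U^4$. Their deterministic evaluation complexity is $\Theta(P\log U)$, with absolute constants, both on trees and on arbitrary graphs.*

*Proof.* The upper bound is Theorem 6.2, since $n<P\le U$. For the lower bound, apply Theorem 4.1 with the largest $p$ such that $2\cdot5^pN\le U$. Since $2N\le P\le\sqrt U$, this $p$ exists and $5^{p+1}>\sqrt U$. The costs have magnitude at most $2nU^3\le U^4$. ∎

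For fixed $k\ge2$ and $n\ge4k$, the profile with $n_2=\dots=n_k=\lfloor n/(4k)\rfloor$ has $P=\Theta(n^k)$. Every profile has $P\le(n+1)^k$. For these costs and $U\ge(n+1)^{2k}$, the worst case over all profiles is therefore $\Theta(n^k\log U)$.

### 6.3. Arbitrary real costs

**THEOREM 6.4.** *NGC with arbitrary real convex costs can be solved with $O(nP\log U)$ evaluations.*

*Proof.* The functions $\overline f_j$ are convex and explicitly known, and their secants are the chords of the current blocks. Let $\overline z$ be the optimal value for these functions. Without any evaluation, we can select at most $4P$ blocks whose chords certify $\overline z$ as in Theorem 5.3. Bisect the selected blocks of length greater than 1. Repeat for $n\log_2W+1$ rounds, and output a feasible minimizer of the final $\sum_j\overline f_j$.

Fix an optimal solution $x^*$. For each $j$, a block with $x_j^*$ in its interior is bisected at most $\log_2W$ times. Hence there is a round in which no selected block contains the corresponding $x_j^*$ in its interior. An extended chord lies below $f_j$ outside the interior of its block. In that round the certificate therefore gives $z^*=F(x^*)\ge\overline z$. The value $\overline z$ never increases, and $f_j\le\overline f_j$, so the output is optimal. ∎

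## 7. Special cases

### 7.1. The mixed-integer problem

The purely integer and purely continuous problems are both solved in [9] with a logarithmic number of evaluations per function. Mixing the two kinds of variables multiplies this by the number of integer variables.

**COROLLARY 7.1.** *Consider ranking constraints on a tree with $n_2\ge1$ binary variables and $n_1>2n_2$ continuous variables in $[0,1]$. Let the costs be convex and of magnitude at most 1. For $\epsilon\le(4n)^{-4}$, a deterministic algorithm needs $\Omega(n_1n_2\log(1/\epsilon))$ evaluations in the worst case to find a feasible solution of cost at most $z^*+\epsilon$.*

*Proof.* Use section 4 with $k=2$, so that the coarse variables take only the values 0 and $U$. Equation (4.2) and the adversary remain valid when the other variables and the query points are real. Divide the variables by $U$ and the unscaled costs by $4nU^2$. An algorithm that stops too early then errs by at least $1/(4nU^2)\ge1/(16n^3\,25^p)$. Choose the largest $p$ with $16n^3\,25^p<1/\epsilon$. It satisfies $25^{p+1}\ge\epsilon^{-1/4}$, and the bound $(p+1)P/24$ gives the claim. ∎

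### 7.2. Power-of-two steps

**COROLLARY 7.2.** *Let $U=2^k$, with $k\ge2$ and $n\ge3k$. On trees whose steps are powers of two, NGC requires $\Omega(nU)$ evaluations, even for randomized algorithms with success probability $2/3$.*

*Proof.* Apply Theorem 4.1(ii) with $p=0$ and $n_2=\dots=n_k=1$. Then $P=(n_1+1)U/2$. ∎

There are at most $n(U+1)$ function values in all. In this range convexity saves only a constant factor in evaluations, and the linear dependence on $U$ in the evaluation count of the method of [8] cannot be avoided.

### 7.3. Linear costs

**THEOREM 7.3.** *NGC with linear costs reduces in polynomial time to one minimum cut problem on $O(kn^2)$ nodes.*

*Proof.* Let $B$ be the set of numbers obtained by rounding a bound $\ell_j$ or $u_j$ up or down to a multiple of some step. Then $B$ contains all the bounds, and $|B|\le4kn$.

The set $B$ is closed under these roundings. Indeed, a second rounding to the same or a finer grid changes nothing. A second rounding to a coarser grid gives one of the two roundings of the original bound to that grid.

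Let $\alpha<\beta$ be consecutive elements of $B$. If a multiple of $d_j$ lies strictly between them, then closure forces both to be multiples of $d_j$. Given an optimal solution, choose $\theta$ uniformly in $(\alpha,\beta)$. Move each $x_j\in(\alpha,\beta)$ to $\beta$ if $x_j>\theta$, and to $\alpha$ otherwise. This preserves feasibility and the expected value of every variable, so some outcome is optimal. Repeating for all gaps gives an optimal solution with all its values in $B$.

Introduce a binary variable for each statement "$x_j\ge\beta$" with $\beta\in B$. This statement implies

- "$x_j\ge\alpha$" for every $\alpha<\beta$ in $B$;
- "$x_i\ge\beta$" for every $(i,j)\in A$;
- "$x_j\ge d_j\lceil\beta/d_j\rceil$".

Fix the statement to be true if $\beta\le\ell_j$ and false if $\beta>u_j$. The objective is an affine function of these binary variables. The result is a minimum closure problem, and hence a minimum cut problem [14]. ∎

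### 7.4. Quadratic costs

On one grid, quadratic costs are no more expensive than linear ones [9]. On nested grids, a quadratic term allows tents to be subtracted as well as added, which gives access to the individual digits of a variable.

We use the NP-hardness of the clique problem. We also use the theorem of Chen et al. [5] that, under the exponential time hypothesis, no algorithm decides whether an $r$-vertex graph has a $\kappa$-clique in time $g(\kappa)\,r^{o(\kappa)}$ for a computable $g$.

**THEOREM 7.4.** *With $k$ part of the input, NGC is NP-hard for convex quadratic costs on a tree with power-of-two steps. Under the exponential time hypothesis, such instances of encoding length $L$ cannot be solved in time $g(k)L^{o(k)}$ for any computable $g$.*

*Proof.* Take a simple graph on the vertices $0,\dots,r-1$ and an integer $\kappa$ with $2\le\kappa\le r$. By adding isolated vertices, assume that $r$ is a power of two. Let $\Gamma(v)$ be the set of neighbors of $v$. Put $U=r^{\kappa+1}$, and use the $k=\kappa+2$ steps $1,r,\dots,r^{\kappa+1}$.

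Let $\mathcal T$ be the set of tents $T_{r^{i+1},\,sr^i}$ with $0\le i\le\kappa$ and $1\le s<r$. Lemma 3.2 gives

$$x^2-Ux+\frac2r\sum_{T\in\mathcal T}T(x)=0\qquad\text{for }x=0,1,\dots,U. \tag{7.1}$$

Consider any rational linear combination of $x$ and the tents in $\mathcal T$. Adding a sufficiently large positive multiple of (7.1) makes all its tent coefficients nonnegative. The combination can thus be charged to a variable of step 1 by giving that variable a convex quadratic cost and attaching tents to it.

Write $a_i(s)$ for digit $i$ of $s$ in base $r$, and define

$$C_{i,v}(x)=\big|\{s\in\mathbb Z:\ 0\le s<x,\ a_i(s)=v\}\big| .$$

Put $e=r^i$ and $d=re$. Comparing slopes, and noting that $T_{d,0}=T_{d,d}=0$, gives

$$C_{i,v}(x)=\frac xr+\frac{T_{d,(v+1)e}(x)-T_{d,ve}(x)}d .$$

Hence every linear combination of $x$ and the functions $C_{i,v}$ can be charged in this way. This includes $\lfloor x/r\rfloor=C_{0,r-1}(x)$.

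For each triple $\omega=(i,i',v)$, where $1\le i<i'\le\kappa$ and $v$ is a vertex, put

$$\psi_\omega(x)=x-C_{i,v}(x)-\sum_{v'\in\Gamma(v)}C_{i',v'}(x).$$

The increment $\psi_\omega(s+1)-\psi_\omega(s)$ belongs to $\{-1,0,1\}$ and depends only on $\lfloor s/r\rfloor$. It equals $-1$ exactly when $a_i(s)=v$ and $a_{i'}(s)\in\Gamma(v)$.

Take a variable $t$ and variables $x_\omega\ge t$, all of step 1 with bounds $[0,U-1]$. Minimize

$$\sum_\omega\Big[\psi_\omega(x_\omega)-\psi_\omega(t)+U\big(\lfloor x_\omega/r\rfloor-\lfloor t/r\rfloor\big)\Big].$$

This objective is separable, and each of its univariate parts can be charged as above. We obtain an instance of NGC on a tree with $O(\kappa^3r^2)$ nodes. Its costs are linear or convex quadratic, with coefficients of polynomial encoding length.

If $\lfloor x_\omega/r\rfloor>\lfloor t/r\rfloor$, the bracket for $\omega$ is positive, and $x_\omega=t$ is better. Otherwise the bracket equals $x_\omega-t$ times the increment of $\psi_\omega$ at $t$. Its minimum is therefore $-(r-1-a_0(t))$ if that increment is $-1$, and 0 otherwise. It is best to take $a_0(t)=0$, so

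$$z^*=-(r-1)\max_{a_1,\dots,a_\kappa}\big|\{(i,i'):\ i<i',\ a_{i'}\in\Gamma(a_i)\}\big| .$$

Thus $z^*=-(r-1)\binom\kappa2$ if and only if the graph has a $\kappa$-clique. Both assertions follow, since the reduction is polynomial and $k=\kappa+2$. ∎

The costs can also be made strictly convex. Clear denominators, multiply by $nU^2+1$, and add $\sum_jx_j^2$. Every optimal solution of the new instance is optimal for the old one. Theorem 7.4 therefore applies to bounded weighted least squares estimation under a tree order.

## 8. Conclusions and extensions

The cost of convexity under ranking constraints is governed by the grids on which the variables lie. Under the hypotheses of Corollary 6.3, each coarser grid multiplies the number of evaluations by one more than the number of its variables. Trees already attain this bound, and the ratios between the steps do not enter it.

Three gaps remain. For arbitrary real costs, our lower and upper bounds differ by a factor of $n$. For randomized algorithms, we have proved the factor $P$ but not the factor $\log U$. Finally, the lower bound assumes that most variables lie on the finest grid, whereas the upper bounds hold for all profiles. It would be of interest to know the evaluation complexity when the coarse variables are in the majority.
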